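\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{thmtools,thm-restate}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\dist}{dist}

\title{Almost Locally Optimal Load Balancing\\ Below the Maximal Matching Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In discrete locally optimal load balancing, every node of a graph of maximum degree $\Delta$ holds up to $L$ indivisible tokens, and tokens have to be moved until adjacent loads differ by at most $1$. We consider deterministic LOCAL algorithms whose running time does not depend on the number of nodes. The algorithm of Feuilloley, Hirvonen, and Suomela takes $O(L^3\Delta^L)$ rounds. It is built on bipartite maximal matching, which itself needs $\Omega(\Delta)$ rounds.

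We show that if adjacent loads may differ by $2$, then $\Delta^{1/m}(L\log\Delta)^{O(m)}$ rounds suffice, for every integer $m\ge1$. This gives time $\Delta^{o(1)}$ whenever $L=\Delta^{o(1)}$. A single bipartite maximal matching, which takes $O(\Delta)$ more rounds, then brings the difference down to $1$.

The algorithm moves tokens over long distances, and this cannot be avoided. Any algorithm that delivers surplus load only to nodes within distance $R$ needs more than $\Delta^{1/R}/(4L)-R$ rounds, even if adjacent loads only have to differ by less than $L$.
\end{abstract}

\section{Introduction}

This paper asks how the distributed time complexity of balancing indivisible load depends on the maximum degree of the network. The known local algorithms for problems of this kind are built from maximal matchings or from similar proposal schemes, and so they take at least linear time in the degree. We show that all but the last unit of imbalance can be removed much faster.

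\subsection{Load balancing with a tolerance}

Let $G=(V,E)$ be a graph of maximum degree at most $\Delta$, and let $x\colon V\to\{0,\dotsc,L\}$ be the initial loads, where $\Delta,L\ge2$. A solution is an integer flow $f$ on the edges, with $f(u,v)=-f(v,u)$, such that the new loads
\[
  y(v)=x(v)+\sum_{u:\{u,v\}\in E} f(u,v)
\]
lie in $\{0,\dotsc,L\}$. The solution has \emph{tolerance} $\tau$ if $|y(u)-y(v)|\le\tau$ for all edges $\{u,v\}$. Tolerance $1$ is the discrete locally optimal load balancing problem of Feuilloley, Hirvonen, and Suomela~\cite{FHS}.

Throughout, an \emph{algorithm} is a deterministic algorithm in the LOCAL model. Nodes have unique identifiers and know $L$ and $\Delta$. As in~\cite{FHS}, the running time may depend on $L$ and $\Delta$, but not on $n=|V|$. Logarithms are to base $2$.

\subsection{The maximal matching barrier}

If tokens can be divided arbitrarily, tolerance $1$ can be reached in $O(L^3\log\Delta)$ rounds~\cite{FHS}. For indivisible tokens the same paper needs $O(L^3\Delta^L)$ rounds. The gap comes from one subroutine: the discrete algorithm computes maximal matchings in bipartite virtual graphs, and the time for this is linear in the degree. The authors asked whether $\poly(L,\Delta)$ rounds are possible, and they observed that a much faster matching algorithm would give such a bound.

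That route has since been closed, as bipartite maximal matching needs $\Omega(\Delta)$ rounds~\cite{BBHORS}. Linear lower bounds are also known for several relaxations of maximal matching~\cite{BO}, and for token dropping and stable orientations~\cite{BKRSU}. Brandt et al.~\cite{BKRSU} record the conjecture that discrete load balancing has no $\poly(L,\Delta)$-time algorithm.

\subsection{An example: how far do tokens travel?}\label{ssec:example}

Take a graph that is properly coloured black and white. Put $3$ tokens on each black node and none on the white nodes, and ask for tolerance $2$. Write $g(e)$ for the flow on $e$ from black to white, and $d(v)=\sum_{e\ni v}g(e)$. We need $0\le d(v)\le3$, and every edge needs an endpoint with $d(v)\ge1$.

With the extra condition $g\ge0$, tokens only move to neighbours. The task is then a mild relaxation of maximal matching, and it takes $\Omega(\Delta)$ rounds. Load balancing has no such condition. A token may travel along a long path, and then $g$ is negative on every second edge of the path. We will see that this freedom reduces the complexity to $2^{O(\sqrt{\log\Delta\log\log\Delta})}$.

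To measure this freedom, we say that an algorithm has \emph{range} $R$ if it specifies its flow as a collection of \emph{transfers}. A transfer takes one token from a node whose load decreases to a node whose load increases, along a path of at most $R$ edges, and it is part of the output of the sender.

The general algorithm of~\cite{FHS} stacks the tokens of each node and lowers a token by at least one level for every edge it crosses. A chain of tokens that replace one another therefore covers fewer than $L$ edges. With $O(L)$ extra rounds for tracing these chains, that algorithm has range at most $L$.

\subsection{Contributions}

Our first result is that no algorithm of constant range can be subpolynomial in $\Delta$, even for constant $L$ and the weakest nontrivial tolerance.

\begin{restatable}{theorem}{thmlower}\label{thm:lower}
Any algorithm of range $R\ge1$ that achieves tolerance $L-1$ takes more than $\Delta^{1/R}/(4L)-R$ rounds, even in trees.
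\end{restatable}

The main result is an algorithm that gets around this bound by moving tokens much further. It controls not only adjacent nodes, but all pairs within any chosen distance.

\begin{restatable}{theorem}{thmmain}\label{thm:main}
For all integers $m,r\ge1$ there is an algorithm that runs in $\Delta^{1/m}(rL\log\Delta)^{O(m)}$ rounds and finds a solution with $|y(u)-y(v)|\le2$ whenever $\dist(u,v)\le r$.
\end{restatable}

The constant in the exponent is absolute. Choosing $r=1$ and $m=\lceil\sqrt{\log\Delta/\log(L\log\Delta)}\,\rceil$ gives the first part of the following corollary. The second part follows by doubling all loads.

\begin{corollary}
Tolerance $2$ can be achieved in $L^{O(1)}\cdot 2^{O(\sqrt{\log\Delta\cdot\log(L\log\Delta)})}$ rounds, which is $\Delta^{o(1)}$ for $L=\Delta^{o(1)}$. If tokens can be cut in halves, tolerance $1$ can be achieved within the same bound.
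\end{corollary}

For the original problem, all that remains after Theorem~\ref{thm:main} is one matching computation in the input graph.

\begin{restatable}{theorem}{thmexact}\label{thm:exact}
For every integer $m\ge1$, tolerance $1$ can be achieved in $\Delta^{1/m}(L\log\Delta)^{O(m)}$ rounds followed by one maximal matching computation in a $2$-coloured subgraph of $G$. The total time is $O(\Delta)+\Delta^{1/m}(L\log\Delta)^{O(m)}$.
\end{restatable}

With $m=2$ this is polynomial in $L$ and $\Delta$, contrary to the conjecture above. It is $O(\Delta)$ whenever $L\le\Delta^{c}$, for an absolute constant $c>0$. We do not know whether tolerance $1$ with indivisible tokens is possible in $\Delta^{o(1)}$ rounds.

The idea behind Theorem~\ref{thm:main} is the following. In a proposal algorithm, a node works through its own conflicts one at a time, which takes $\Delta$ steps. We let nodes work on the conflicts of other, possibly distant, nodes. If no node is in charge of more than $s$ conflicts, then $s$ steps suffice. Nodes whose own conflicts have been resolved have spare capacity, and they hand it over to the nodes that are still in conflict. Each application of this idea divides $s$ by about $\Delta^{1/m}$, and multiplies the distances involved by only $\poly(r,L,\log\Delta)$.

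\section{Related work}

\paragraph{Local optima.}
The closest earlier work is~\cite{FHS}. We are not aware of a published $n$-independent bound for general graphs that is polynomial in $L$ and $\Delta$, for any constant tolerance. The last step of Theorem~\ref{thm:exact} is the one used in~\cite{FHS} for undirected paths. Locally optimal semi-matchings, stable orientations, and token dropping can be solved in polynomial time~\cite{CHSW,BKRSU}. In those problems a token is tied to its edge, or an edge can be used only once, so the long transfers that we rely on are not available.

\paragraph{Dependence on $n$.}
If the running time may grow with $n$, one can plug the $O(\log^2\Delta\log n)$-round maximal matching algorithm of Fischer~\cite{Fischer} into~\cite{FHS}, which gives $\poly(L,\log\Delta)\cdot\log n$ rounds. Faster deterministic matching algorithms have appeared recently~\cite{Faster}. Iterative balancing schemes reach a constant \emph{global} discrepancy, in a time that depends on $n$ and on the spectral gap~\cite{SS,Beren}.

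\paragraph{Rounding.}
Lemma~\ref{lem:match} is the repeated halving of Ha\'n\'ckowiak, Karo\'nski, and Panconesi~\cite{HKP} and Fischer~\cite{Fischer}, with short augmenting paths as in~\cite{APRSU}. We prove it in full because we need the charging argument behind it as an explicit, integral, local map. Rounding a divisible flow down on every edge, as in Lemma~\ref{lem:first}, is standard in discrete diffusion~\cite{RSW}.

\paragraph{Round elimination.}
Theorem~\ref{thm:lower} is proved by round elimination~\cite{LLL,Brandt}. For $R=1$ it is essentially the known bound for maximal matching and its variants~\cite{BBHORS,BO}. For larger $R$, edges can carry large flows in both directions, and we handle this with integer labels and linear constraints. The form of the bound resembles the trade-off for ruling sets~\cite{BBKO}, which relax maximal independent sets by allowing longer distances.

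\section{Negative result}

\thmlower*

\subsection{Instances and views}

Suppose that the algorithm runs in $T$ rounds. Consider the $\Delta$-regular tree, properly coloured black and white, with an arbitrary port numbering. Black nodes have load $L$ and white nodes have load $0$. Every finite piece of this tree occurs in arbitrarily large finite trees, so the algorithm has to be correct on it. Every transfer goes from a black node to a white node, and a node is an endpoint of at most $L$ transfers. Since the tolerance is less than $L$, every edge has an endpoint that sends or receives a transfer.

A node has finitely many possible outputs, and $T$ does not depend on $n$. By the Ramsey argument of Naor and Stockmeyer~\cite{NS}, we may therefore assume that the algorithm uses only the relative order of the identifiers. We then let identifiers be distinct real numbers. All functions of views defined below are order-invariant as well, and hence take finitely many values.

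The \emph{$t$-view of a node} consists of the colours and identifiers of the nodes within distance $t$, and the port numbers on the edges between them. The \emph{$t$-view of an edge} consists of its two port numbers and the $t$-views of its endpoints. We use two facts.
\begin{enumerate}[label=(I\arabic*),noitemsep]
\item Given the $t$-view of an edge $\{u,v\}$, any extension to a $(t+1)$-view of $u$ can be combined with any extension to a $(t+1)$-view of $v$.
\item Given the $t$-view of a node $v$, we can combine any extensions to $t$-views of its $\Delta$ edges, and the result is a $(t+1)$-view of $v$.
\end{enumerate}
Both hold because the extensions add disjoint sets of nodes. If two extensions use the same identifier, we perturb it, which changes the order within neither of them.

\subsection{Certificates}

Fix an integer $K\ge2$.

\begin{definition}
A \emph{$t$-certificate with parameters $\sigma,\varepsilon\ge0$} assigns integers $x_0(v,e),x_1(v,e),\dotsc$ to every node $v$ and incident edge $e$, as an order-invariant function of the $t$-view of $v$ and the port of $e$ at $v$. The following conditions must always hold.
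\begin{enumerate}[label=(C\arabic*),noitemsep]
\item $x_i(v,e)$ is a multiple of $K^i$, and it is $0$ for $i>R$.
\item For every edge $e=\{u,v\}$, in both orders of its endpoints, $x_i(v,e)+x_{i+1}(u,e)\ge0$.
\item $\sum_e x_0(v,e)\le\varepsilon$, and $\sum_e x_i(v,e)\le\sigma$ for $i\ge1$.
\item Call $v$ \emph{idle} if $\sum_e x_0(v,e)>\varepsilon-K^R$. If both endpoints of $e$ are idle, then (C2) with $i=0$ is strict for at least one of the two orders.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:cert}
There is a $(T+R)$-certificate with parameters $\sigma=LK^R$ and $\varepsilon=0$.
\end{lemma}

\begin{proof}
For every transfer draw two \emph{arrows} along the path between its endpoints, one in each direction. The \emph{remaining length} of an arrow at a node on it is the distance from that node to the head of the arrow. Among the arrows whose remaining length at $v$ is in $\{i,i+2,i+4,\dotsc\}$, count those that leave $v$ along $e$, and subtract those that enter $v$ along $e$. Let $x_i(v,e)$ be $K^R$ times this difference. It is determined by the $(T+R)$-view of $v$, and (C1) is clear.

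For (C2), an arrow from $u$ to $v$ is counted in $x_i(v,e)$ exactly when it is counted in $x_{i+1}(u,e)$, with opposite signs. An arrow from $v$ to $u$ that is counted negatively in $x_{i+1}(u,e)$ is counted positively in $x_i(v,e)$.

In the sums of (C3), arrows that pass through $v$ cancel. At most $L$ arrows start at $v$, and they have odd length. Arrows that end at $v$ are counted only for $i=0$. Thus the sum is at most $LK^R$ for $i\ge1$. For $i=0$ it is $-K^R$ times the number of transfers with endpoint $v$. In particular, idle nodes are those with no transfer. No two of them are adjacent, so (C4) holds.
\end{proof}

\begin{lemma}\label{lem:elim}
If there is a $(t+1)$-certificate with parameters $\sigma,\varepsilon$, then there is a $t$-certificate with parameters $\sigma'=\sigma+\sigma/K$ and $\varepsilon'=\varepsilon+\sigma/K$.
\end{lemma}

\begin{proof}
We first define labels that depend on the $t$-view of the edge $e$. Let $w_i(v,e)$ be the minimum of $x_i(v,e)$ over all extensions of this view to a $(t+1)$-view of $v$, and let
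\[
  z_i(v,e)=w_i(v,e)+w_{i+1}(v,e)/K .
\]
Let $c(v,e)=0$ if there is an extension in which $v$ is idle, $x_0(v,e)=w_0(v,e)$, and $x_1(v,e)=w_1(v,e)$. Otherwise let $c(v,e)=1$. By (I1), the labels $w$ satisfy (C2). Hence the labels $z$ satisfy (C2), and they also satisfy (C1).

Next we define labels that depend on the $t$-view of the node $v$. Below, $\max$ ranges over the extensions of this view to a $t$-view of $e$. For $i\ge1$ let $x'_i(v,e)=\max z_i(v,e)$. Put $Z(v)=\sum_e\max z_0(v,e)$, and let
\[
x'_0(v,e)=\begin{cases}
\max z_0(v,e) & \text{if } Z(v)\le\varepsilon'-K^R,\\
\max\,\bigl(z_0(v,e)+c(v,e)\bigr) & \text{otherwise.}
\end{cases}
\]
Node $v$ is idle with respect to $x'$ exactly in the second case. Condition (C1) holds, and (C2) holds because $x'\ge z$.

Consider (C3) for $i\ge1$. Choose a maximising extension for each edge, and combine them using (I2). In the resulting $(t+1)$-view,
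\[
 \sum_e x'_i(v,e)=\sum_e z_i(v,e)\le\sum_e\bigl(x_i(v,e)+x_{i+1}(v,e)/K\bigr)\le\sigma'.
\]

For $i=0$, only the second case needs a proof. As $z_0$ is an integer and $c\in\{0,1\}$, each edge has an extension that maximises both $z_0$ and $z_0+c$. Combine these. In the resulting view, $v$ is idle with respect to $x$, since otherwise
\[
 Z(v)\le\sum_e\bigl(x_0(v,e)+x_1(v,e)/K\bigr)\le\varepsilon-K^R+\sigma/K=\varepsilon'-K^R .
\]
So on every edge with $c(v,e)=1$ we have $x_0>w_0$ or $x_1>w_1$, and in the latter case $x_1\ge w_1+K$ by (C1). Therefore $z_0+c\le x_0+x_1/K$ on every edge. Summing gives $\sum_e x'_0(v,e)\le\varepsilon'$.

For (C4), let both endpoints of $e=\{u,v\}$ be idle with respect to $x'$. If $c(v,e)=1$, then $x'_0(v,e)+x'_1(u,e)\ge z_0(v,e)+1+z_1(u,e)\ge1$. The case $c(u,e)=1$ is symmetric. If both values are $0$, combine the two witnessing extensions using (I1). Condition (C4) for $x$ then shows that $w_0(v,e)+w_1(u,e)>0$ for one order of the endpoints. By (C2) for $w$ with $i=1$, the same holds for $z$, and hence for $x'$.
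\end{proof}

\begin{lemma}\label{lem:zero}
There is no $0$-certificate with $\varepsilon+\sigma/K<K^R\le\Delta$.
\end{lemma}

\begin{proof}
The labels of a $0$-certificate depend only on the colour and the port. By (C1) and (C3), each colour has a port with $x_0\le0$ and a port with $x_1\le0$. Any black port can be joined to any white port, so (C2) implies that $x_0\ge0$ and $x_1\ge0$ on all ports. Thus all nodes are idle. Moreover, at most $\varepsilon+\sigma/K<\Delta$ ports of each colour have $x_0\ne0$ or $x_1\ne0$. An edge that joins two ports with $x_0=x_1=0$ violates (C4).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $t=T+R$ and $K=4Lt$. Start from Lemma~\ref{lem:cert} and apply Lemma~\ref{lem:elim} $t$ times. Throughout, $\sigma\le(1+1/K)^tLK^R<2LK^R$. The final $0$-certificate therefore has
\[
 \varepsilon+\sigma/K<(t+1)\cdot 2LK^R/K\le K^R .
\]
By Lemma~\ref{lem:zero} we must have $K^R>\Delta$, that is, $4L(T+R)>\Delta^{1/R}$.
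\end{proof}

\section{Positive results}

Most of the work goes into an auxiliary problem with only two kinds of load. We solve it in Sections~\ref{ssec:sep}--\ref{ssec:rehost}, and then derive Theorems~\ref{thm:main} and~\ref{thm:exact}. We often run algorithms in virtual graphs. If every virtual edge joins two nodes at distance at most $\rho$, then one virtual round takes $O(\rho)$ real rounds.

\subsection{The separation problem}\label{ssec:sep}

The input is a graph of maximum degree at most $\Delta$ and an integer $R\ge1$. Some nodes are black, some are white, and the rest have no colour. Every node has a \emph{buffer}, which is either empty or holds one token; the initial contents are arbitrary. Two operations are allowed, over any distance.
\begin{itemize}[noitemsep]
\item A node with an empty buffer can \emph{serve} a black node, by moving one token from it into the buffer.
\item A node with a full buffer can \emph{serve} a white node, by moving the token from the buffer to it.
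\end{itemize}
We say that a node \emph{wants} black in the first case and white in the second. No node may be served twice.

A \emph{conflict} is a pair of a black node and a white node at distance at most $R$. It is \emph{live} as long as neither endpoint has been served. The task is to serve nodes so that no conflict is live. Put
\[
  D=\Delta^{R+1},\qquad \Lambda=\log D .
\]
Every node is an endpoint of at most $D$ conflicts, and $\Lambda>R$.

\begin{lemma}\label{lem:sep}
For every integer $m\ge1$, the separation problem can be solved in $\Delta^{1/m}\Lambda^{O(m)}$ rounds.
\end{lemma}

\begin{definition}
An \emph{$(s,\rho)$-hosting} assigns to every live conflict a node, called its \emph{host}, within distance $\rho$ of both endpoints, so that no node hosts more than $s$ conflicts. The \emph{target} of a conflict is the endpoint whose colour its host currently wants.
\end{definition}

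A conflict can be resolved at either end, so a host can always make progress, whatever the state of its buffer.

\begin{lemma}\label{lem:finish}
Given an $(s,\rho)$-hosting, the separation problem can be solved in $O(s\rho)$ rounds.
\end{lemma}

\begin{proof}
Repeat the following $s$ times. Every host that still has a live conflict picks one, and offers to serve its target. Every node that receives offers accepts one of them. After this, none of the picked conflicts is live.
\end{proof}

\subsection{Matchings that represent all edges}

\begin{lemma}\label{lem:match}
Let $F$ be a bipartite multigraph with a given bipartition and maximum degree at most $k$. In $O(\log^2 2k)$ rounds we can find a matching $M$ of $F$ and assign every edge of $F$ to an edge of $M$ at distance $O(\log^2 2k)$ in $F$, so that at most $11k$ edges are assigned to each edge of $M$.
\end{lemma}

\begin{proof}
The case $k=1$ is trivial, so let $p=\lceil\log k\rceil\ge1$. We delete edges in $p$ steps. Each surviving edge carries a set of original edges, initially just itself. Suppose that before a step every surviving edge carries at most $w$ of them.

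Split every node of current degree $d$ into $\lceil d/2\rceil$ copies of degree at most $2$. The split graph is bipartite and consists of paths and even cycles. We will keep only a matching $N$ of the split graph. This reduces each degree $d$ to at most $\lceil d/2\rceil$, so after $p$ steps a matching of $F$ remains.

In a component with at most $4p$ edges, let $N$ be a maximum matching. It contains at least half of the edges. Redistribute everything evenly, so that each edge of $N$ carries at most $2w$.

In the other components, start with $N=\emptyset$. A \emph{gap} is the path between two consecutive unmatched nodes. Its inner nodes are matched among themselves, so it is an augmenting path whose ends lie on opposite sides. Suppose that all gaps have length at least $g$. The gaps shorter than $2g$ form a bipartite multigraph of maximum degree at most $2$ on the unmatched nodes. Find a maximal matching in it by proposals~\cite{HKP}, and augment along the chosen gaps. This takes $O(g)$ rounds. Every new gap is an old gap of length at least $2g$, or contains at least two old gaps. Hence by doubling $g$ we make all gaps longer than $4p$ in $O(p)$ rounds.

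Now every edge passes what it carries to its endpoint on the first side of the bipartition, which thus receives at most $2w$. A matched node passes this on to its edge in $N$. An unmatched node has a direction in which the next $2p$ nodes exist and form $p$ edges of $N$. It spreads its share evenly over these edges. Since gaps are longer than $4p$, different unmatched nodes use different edges.

After the step, every edge carries at most $w'=2w+\lceil 2w/p\rceil$, and $w'+1\le(2+2/p)(w+1)$. After $p$ steps the bound is at most $2\cdot2^p(1+1/p)^p<4ek<11k$. Each step takes $O(p)$ rounds and moves the carried edges by a distance of $O(p)$.
\end{proof}

\subsection{A first hosting}

Hosting every conflict at one of its endpoints gives $s=D$, which is exponential in $R$. The next lemma removes this dependence.

\begin{lemma}\label{lem:first}
In $O(\Lambda^5)$ rounds we can serve some nodes and find an $\bigl(O(\Delta\Lambda^4),O(\Lambda^4)\bigr)$-hosting of the conflicts that remain live.
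\end{lemma}

\begin{proof}
We first host the conflicts fractionally, and then round.

\emph{Fractional hosting.}
Every node owns one unit of divisible \emph{capacity}. To start with, each conflict holds a $1/D$ share of the capacity of its black endpoint. We describe a \emph{sweep}, which increases the amount held by every live conflict from $q$ to $45q/44$.

At the beginning of a sweep all conflicts are unmarked. The \emph{degree} of a node is the number of its unmarked live conflicts. For $a=\lfloor\Lambda\rfloor,\dotsc,1,0$ do the following; before iteration $a$ all degrees are below $2^{a+1}$.
\begin{enumerate}[noitemsep]
\item Let $F$ consist of the unmarked live conflicts that have an endpoint of degree at least $2^a$. Apply Lemma~\ref{lem:match} to $F$ with $k=2^{a+1}$, and obtain $M$.
\item Serve both endpoints of each edge of $M$. The black endpoint can do this with its own buffer, in the order that the buffer permits.
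\item Every unmarked conflict that has just ceased to be live gives $q/2$ to each of its newly served endpoints. Each edge of $M$ thereby collects at least $2^aq/2$.
\item Each edge of $M$ gives $q/44$ to each of the at most $22\cdot2^a$ conflicts assigned to it. Mark all conflicts of $F$.
\end{enumerate}
After iteration $a$ all degrees are below $2^a$. So at the end of the sweep all live conflicts are marked, and each has gained $q/44$.

A sweep takes $O(R\Lambda^3)$ rounds. Marked conflicts give nothing away, so a piece of capacity is redistributed at most once per sweep, over a distance of $O(R\Lambda^2)$. After $O(\Lambda)$ sweeps every live conflict holds at least one unit, and we discard the excess. The owners of this unit lie within distance $\rho=O(\Lambda^4)$ of its black endpoint.

\emph{Rounding.}
For every live conflict, send one unit of divisible flow along shortest paths from its black endpoint to the owners of the capacity it holds, in the corresponding amounts. Let $\varphi_t(u,v)$ be the total flow whose $t$th edge is $(u,v)$. Let $\alpha_t(u)$ be the total flow that is at $u$ after $t$ edges, and let $\eta_t(u)$ be the part of it that ends there. Then
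\[
 \alpha_t(u)=\eta_t(u)+\sum_v\varphi_{t+1}(u,v),\qquad \sum_t\eta_t(u)\le1 .
\]
Now move whole conflicts, starting from their black endpoints. In step $t=0,\dotsc,\rho$, node $u$ considers the conflicts that have just arrived, or that start at $u$ if $t=0$. It forwards as many as possible while sending at most $\lfloor\varphi_{t+1}(u,v)\rfloor$ to each neighbour $v$, and it hosts the rest.

At most $\alpha_t(u)$ conflicts are considered in step $t$, so at most $\eta_t(u)+\Delta$ of them stay. In total $u$ hosts at most $1+(\rho+1)\Delta$ conflicts, and their endpoints are within distance $\rho+R$ of $u$.
\end{proof}

\subsection{Reducing the number of conflicts per host}\label{ssec:rehost}

The next lemma is the core of the algorithm. The quality of the new hosting depends on a parameter $k$ that we are free to choose. The old value $s$ affects only the running time.

\begin{lemma}\label{lem:rehost}
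Given an $(s,\rho)$-hosting and an integer $k\ge1$, we can serve some nodes and find an $\bigl(11k,O(\Lambda^3\rho)\bigr)$-hosting of the conflicts that remain live, in $O(\lceil s/k\rceil\Lambda^4\rho)$ rounds.
\end{lemma}

\begin{proof}
If $11k\ge D$, we host each conflict at its black endpoint. So assume that $11k<D$, and hence $\log 2k=O(\Lambda)$.

Every black or white node issues $11k$ indivisible \emph{credits}. A credit is the right to be hosted by its issuer. We will give a credit to every conflict that remains live. A node with many conflicts has far too few credits of its own, so it has to inherit credits from nodes that get served. Define
\[
 c_0=11k,\qquad c_{j+1}=c_j+k\Bigl\lfloor\frac{c_j}{11k}\Bigr\rfloor\ge\frac{23}{22}\,c_j ,
\]
and let $J=O(\Lambda)$ be the least index with $c_J\ge D$. Every black or white node has a \emph{rank}, initially $0$. We maintain the invariant that an unserved node of rank $j$ holds $c_j$ credits. A live conflict is \emph{open} if it holds no credit. Its \emph{type} is $(i,j)$ if its black endpoint has rank $i$ and its white endpoint has rank $j$.

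\emph{The algorithm.}
Go through the pairs $(i,j)\in\{0,\dotsc,J-1\}^2$ in lexicographic order. For each pair, repeat the following iteration $\lceil s/k\rceil$ times.
\begin{enumerate}
\item Every host \emph{selects} $k$ of its open conflicts of type $(i,j)$, or all of them if it has fewer.
\item A node that is the target of at least $k$ selected conflicts is \emph{heavy}, and it \emph{keeps} exactly $k$ of them. Every other target keeps all of its selected conflicts.
\item Form a bipartite multigraph $F$ with the hosts on one side and the targets on the other; a node may appear on both sides. Each kept conflict is an edge between its host and its target. The maximum degree is at most $k$. Apply Lemma~\ref{lem:match} to obtain $M$, and let every matched host serve its matched target.
\item The target of each edge of $M$ has just been served. If its rank is $\ell$, it gives $\lfloor c_\ell/(11k)\rfloor\ge1$ credits to each of the at most $11k$ edges of $F$ assigned to this edge.
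\item Every unserved heavy target takes the credits that were just given to its $k$ kept conflicts, and increases its rank by one. The kept conflicts of the other targets retain their credits.
\end{enumerate}
At the end, every unserved node of rank $J$ gives one credit to each of its open conflicts. It can afford this because $c_J\ge D$.

\emph{The invariant.}
A host wants only one colour at a time. Hence all targets in one connected component of $F$ have the same colour, and thus the same rank $\ell\in\{i,j\}$. Lemma~\ref{lem:match} assigns edges within their component. An unserved heavy target of rank $\ell$ therefore gains exactly $k\lfloor c_\ell/(11k)\rfloor=c_{\ell+1}-c_\ell$ credits.

\emph{Every live conflict gets a credit.}
Consider a conflict that is selected in some iteration. If its target is served, it is no longer live. If its target is unserved and heavy, its type changes. Otherwise it was kept, and it now holds a credit. In each case it is no longer an open conflict of type $(i,j)$.

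Ranks never decrease, so a conflict can enter type $(i,j)$ only from a pair that comes earlier in our order. By induction, those pairs have no open conflicts. Since a host has at most $s$ conflicts, $\lceil s/k\rceil$ iterations remove all open conflicts of type $(i,j)$. After the last pair, every open conflict has an endpoint of rank $J$, and receives a credit from it.

Each live conflict now picks one of its credits, and the issuer becomes its new host. No node hosts more than $11k$ conflicts.

\emph{Distances and time.}
An edge of $F$ joins nodes at distance at most $\rho$. Thus an iteration takes $O(\Lambda^2\rho)$ rounds, and one handover in steps 4 and 5 moves a credit by a distance of $O(\Lambda^2\rho)$. A node that reaches rank $\ell+1$ inherits only from nodes of rank $\ell$. By induction, a credit held by a node of rank $\ell$ has been handed over at most $\ell$ times. Hence every credit ends within distance $O(J\Lambda^2\rho)=O(\Lambda^3\rho)$ of its issuer, however many iterations there were. The two endpoints of a conflict are within distance $2\rho$ of each other, so both are this close to the new host. The number of iterations is $J^2\lceil s/k\rceil$, which gives the running time.
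\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sep}]
Lemma~\ref{lem:first} gives an $(s_0,\rho_0)$-hosting with $2\le s_0=O(\Delta\Lambda^4)$ and $\rho_0=O(\Lambda^4)$. Let $K=\lceil s_0^{1/m}\rceil\ge2$. Apply Lemma~\ref{lem:rehost} $m$ times, using $k=\lceil s_t/(11K)\rceil$ to go from an $(s_t,\rho_t)$-hosting to an $(s_{t+1},\rho_{t+1})$-hosting. Then
\[
 s_{t+1}\le s_t/K+11,\qquad \rho_{t+1}=O(\Lambda^3\rho_t),
\]
and this application takes $O(K\Lambda^4\rho_t)$ rounds. We end with $s_m\le23$ and $\rho_m=\Lambda^{O(m)}$, and finish with Lemma~\ref{lem:finish}. The total time is $K\Lambda^{O(m)}=\Delta^{1/m}\Lambda^{O(m)}$.
\end{proof}

\subsection{Load balancing with tolerance 2}

\thmmain*

We process thresholds $h$ from the top down. The aim of phase $h$ is to separate loads of at least $h+2$ from loads of at most $h-1$. The two levels in between provide the buffers.

\paragraph{Algorithm.}
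Start with $y=x$. For $h=L-2,L-3,\dotsc,1$, \emph{phase $h$} consists of $h$ repetitions of the following \emph{call}.
\begin{enumerate}[noitemsep]
\item Colour the nodes with $y(v)\le h-1$ white. Let $G'$ be the subgraph induced by the nodes within distance $rh$ of a white node.
\item Colour the nodes of $G'$ with $y(v)\ge h+2$ black. Declare the buffer of a node full if $y(v)\ge h+1$, and empty otherwise. A token in a buffer counts towards the load of its node.
\item Solve the separation problem in $G'$ with $R=rh$, using Lemma~\ref{lem:sep}. Update $y$, and add each movement of a token to the flow along a shortest path.
\end{enumerate}
There are fewer than $L^2$ calls, each with $\Lambda=O(rL\log\Delta)$, so the running time is as claimed.

\paragraph{Analysis.}
In one call, a node with load at most $h$ can only gain: at most one token by being served, and at most one through its buffer. A node with load at least $h+1$ can only lose, in the same two ways. Only white and black nodes are served. Consequently:
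\begin{itemize}
\item[($*$)] In a call of phase $h$, a load that increases ends at $h+1$ or below, and a load that decreases ends at $h$ or above.
\end{itemize}
In particular, all loads stay in $\{0,\dotsc,L\}$. Also, a node that is white in phase $h$ has had load at most $h-1$ at all earlier times.

\begin{lemma}\label{lem:phase}
At the end of phase $h$, every node with load at least $h+2$ is at distance more than $rh$ from every node with load at most $h-1$.
\end{lemma}

\begin{proof}
We use downward induction on $h$. First, in every call of phase $h$, all black nodes have load exactly $h+2$. This is clear for $h=L-2$. For smaller $h$, suppose that a black node has load at least $h+3$. By ($*$), it had such a load at the end of phase $h+1$. It is within distance $rh$ of a white node, which had load at most $h-1$ at that time. This contradicts the lemma for $h+1$.

Now suppose that at the end of phase $h$ we have $y(u)\ge h+2$, $y(v)\le h-1$, and $\dist(u,v)\le rh$. By ($*$), both inequalities held throughout the phase. In every call, a shortest path from $v$ to $u$ lies in $G'$, so $u$ and $v$ form a conflict. Node $u$ was never served, since its load would then have dropped below $h+2$. Hence $v$ was served in all $h$ calls, and $y(v)\ge h$, a contradiction.
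\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that the final loads satisfy $y(u)\ge y(v)+3$ for some nodes with $\dist(u,v)\le r$. Let $g=y(v)+1$, so that $1\le g\le L-2$. By ($*$), node $u$ had load at least $g+2$ at the end of phase $g$. By Lemma~\ref{lem:phase}, node $v$ had load at least $g$ at that time.

So the load of $v$ changed in some later phase $h\le g-1$, and $v$ was then within distance $rh$ of a white node $v'$. At the end of phase $g$, node $v'$ had load at most $h-1\le g-1$. But $\dist(u,v')\le r+rh\le rg$, which contradicts Lemma~\ref{lem:phase}.
\end{proof}

\subsection{Load balancing with tolerance 1}

\thmexact*

\begin{proof}
Apply Theorem~\ref{thm:main} with $r=3$, and let $H$ consist of the edges whose loads differ by exactly $2$. No node is the upper end of one such edge and the lower end of another, since this would give a difference of $4$ at distance $2$. Hence $H$ comes with a $2$-colouring. Find a maximal matching of $H$, which takes $O(\Delta)$ rounds by proposals~\cite{HKP}, and move one token down each matched edge.

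By maximality, the loads of two adjacent unmatched nodes differ by at most $1$. Consider a matched edge with old loads $a+1$ and $a-1$; both of its endpoints now have load $a$. Let $v$ be adjacent to one of them. Then $v$ is within distance $2$ of both, so its old load is in $[a-1,a+1]$. If $v$ is unmatched, this is also its new load. If $v$ is matched, its partner is within distance $3$ of both endpoints, and also has its old load in $[a-1,a+1]$. These two loads differ by $2$, so the new load of $v$ is $a$.
\end{proof}

\section{Conclusions}

For constant $L$, indivisible load can be balanced to within $2$ units in $2^{O(\sqrt{\log\Delta\log\log\Delta})}$ rounds, while every algorithm of constant range needs $\Delta^{\Omega(1)}$ rounds. The exact problem costs at most one bipartite maximal matching more.

The main question we leave open is the complexity of that last unit. Our buffers need two harmless load levels, so the method says nothing new about tolerance $1$ for $L=2$. Theorem~\ref{thm:lower} does not settle this case either, as it gives no polynomial bound when the range grows with $\Delta$.

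It is also open whether tolerance $2$ is possible in $\poly(L,\log\Delta)$ rounds. The obstacle in our approach is that each application of Lemma~\ref{lem:rehost} multiplies the distances. Finally, our algorithm uses large messages, and we have not studied it in the CONGEST model.

\begin{thebibliography}{99}
\small

\bibitem{APRSU}
M.~\AA strand, V.~Polishchuk, J.~Rybicki, J.~Suomela, and J.~Uitto.
Local algorithms in (weakly) coloured graphs. arXiv:1002.0125, 2010.

\bibitem{BBHORS}
A.~Balliu, S.~Brandt, J.~Hirvonen, D.~Olivetti, M.~Rabie, and J.~Suomela.
Lower bounds for maximal matchings and maximal independent sets. \emph{Journal of the ACM}, 68(5), 2021.

\bibitem{BBKO}
A.~Balliu, S.~Brandt, F.~Kuhn, and D.~Olivetti.
Distributed $\Delta$-coloring plays hide-and-seek. In \emph{Proc.\ STOC}, 2022.

\bibitem{Beren}
P.~Berenbrink, R.~Els\"asser, T.~Friedetzky, H.~Hosseinpour, D.~Kaaser, P.~Kling, and T.~Sauerwald.
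(Almost) perfect discrete iterative load balancing. arXiv:2510.15473, 2025.

\bibitem{Brandt}
S.~Brandt.
An automatic speedup theorem for distributed problems. In \emph{Proc.\ PODC}, 2019.

\bibitem{LLL}
S.~Brandt, O.~Fischer, J.~Hirvonen, B.~Keller, T.~Lempi\"ainen, J.~Rybicki, J.~Suomela, and J.~Uitto.
A lower bound for the distributed Lov\'asz local lemma. In \emph{Proc.\ STOC}, 2016.

\bibitem{BKRSU}
S.~Brandt, B.~Keller, J.~Rybicki, J.~Suomela, and J.~Uitto.
Efficient load-balancing through distributed token dropping. In \emph{Proc.\ SPAA}, 2021. arXiv:2005.07761.

\bibitem{BO}
S.~Brandt and D.~Olivetti.
Truly tight-in-$\Delta$ bounds for bipartite maximal matching and variants. In \emph{Proc.\ PODC}, 2020.

\bibitem{CHSW}
A.~Czygrinow, M.~Ha\'n\'ckowiak, E.~Szyma\'nska, and W.~Wawrzyniak.
Distributed 2-approximation algorithm for the semi-matching problem. In \emph{Proc.\ DISC}, 2012.

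\bibitem{Faster}
Faster deterministic distributed matching: breaking the log-squared barrier. arXiv:2612.31570, 2026.

\bibitem{FHS}
L.~Feuilloley, J.~Hirvonen, and J.~Suomela.
Locally optimal load balancing. In \emph{Proc.\ DISC}, 2015. arXiv:1502.04511.

\bibitem{Fischer}
M.~Fischer.
Improved deterministic distributed matching via rounding. \emph{Distributed Computing}, 33, 2020. arXiv:1703.00900.

\bibitem{HKP}
M.~Ha\'n\'ckowiak, M.~Karo\'nski, and A.~Panconesi.
On the distributed complexity of computing maximal matchings. In \emph{Proc.\ SODA}, 1998.

\bibitem{NS}
M.~Naor and L.~Stockmeyer.
What can be computed locally? \emph{SIAM Journal on Computing}, 24(6), 1995.

\bibitem{RSW}
Y.~Rabani, A.~Sinclair, and R.~Wanka.
Local divergence of Markov chains and the analysis of iterative load-balancing schemes. In \emph{Proc.\ FOCS}, 1998.

\bibitem{SS}
T.~Sauerwald and H.~Sun.
Tight bounds for randomized load balancing on arbitrary network topologies. In \emph{Proc.\ FOCS}, 2012.

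\end{thebibliography}

\end{document}
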